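\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Bartlett Identities and the Global Maximum of the Likelihood\\
in Normal Location Mixtures with Bounded Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LC} proposed to recognize the global maximum of a likelihood by adding unbiased estimating functions to the score and computing an empirical likelihood (EL) ratio. They left open whether this can be done for the output of the EM algorithm in finite mixtures. We answer the question for $d$-variate normal mixtures with a known common covariance and means in a ball of diameter $R$. At any finite fitted mixture, the Bartlett identities up to order $r\ge12\max(d,R^2)$ capture all but a fraction $2^{-r}$ of the chi-square divergence of the truth from the fit. The bound does not depend on the number of components, their weights or their separation. Under a correctly specified model with at most $K$ components, the EL ratio therefore measures how far any fit lies below the global maximum of the log-likelihood. Unless both quantities are polynomially large, their square roots agree up to a factor close to one and an $O_p(1)$ term. When the truth has exactly $K$ interior means, we obtain a chi-square test that, with probability tending to one, rejects all non-global local maxima at once. The order $d+R^2$ is optimal up to a constant for this uniform efficiency. For $d\ge2$, all identities of order below $d$ can hold at a wrong mixture, and no finite order suffices if the means and the number of components are both unrestricted. The main proof uses the Ohsawa--Takegoshi extension theorem.
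\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent and identically distributed (iid) vectors in $\R^d$, to be fitted by a normal location mixture
\[
f_G(x)=\int\phi(x-\theta)\,dG(\theta),\qquad G=\sum_{j=1}^k w_j\delta_{\theta_j}.
\]
Here $\phi$ is the $N(0,I_d)$ density. Any known common covariance reduces to this case by a linear transformation. The log-likelihood is
\[
\ell_n(G)=\sum_{i=1}^n\log f_G(X_i).
\]
Likelihood theory describes the global maximum of $\ell_n$, whereas the EM algorithm delivers a stationary point. The user has to decide whether a better one remains to be found.

\citet{LC} approach this decision through the empirical likelihood (EL) of \citet{Owen} and \citet{QL}. Their \emph{remedy} enlarges the score by further unbiased estimating functions, until the true value is the only root of the expected equations. Their \emph{test} rejects a local maximum at which the EL ratio is large. They illustrate both on a two-component mixture with one unknown mean, and single out the general mixture problem as a project for the future.

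The Bartlett identities \citep{Bartlett} are the natural source of extra estimating functions. They state that every derivative of the density with respect to the parameters, divided by the density, has mean zero. Order one gives the score. Order two gives the information equality of \citet{White}, on which \citet{GJ} built their test for a global maximum. Three questions then arise. How many orders are needed to exclude every wrong fit? Do they retain their power when components overlap or have small weights? Does the size of the EL ratio tell us how much likelihood is still to be gained?

For $d=1$ the first question has a recent answer. \citet[Proposition 3.1]{BB} show that the second identity fails at every wrong stationary point of the population likelihood. Their proof counts sign changes on the line. For $d\ge2$, the available tools are ordinary moments. Those of degree up to $2k-1$ identify a $k$-component mixture and control its distance from other such mixtures \citep{Lindsay89,WY,Doss}. Related comparisons, with only one of the two mixtures finite, are used by \citet{ZV}. In these results the degree grows with $k$, so that about $k^d$ moments are involved, and the comparison constants depend on $k$ as well.

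We answer the three questions in every dimension, for means confined to a ball of diameter $R$. The main result, Theorem~\ref{thm:main}, shows that an order proportional to $d+R^2$ is enough \emph{whatever the number of components}. These identities are almost as sensitive as the best estimating function one could design knowing the true distribution, and their number is linear in $k$. Section~\ref{sec:test} deduces that, under a correctly specified finite mixture model, the EL ratio tracks the gap to the global maximum. Section~\ref{sec:limits} shows that neither $d$ nor $R$ can be dropped from the order. It also shows that any uniformly efficient remedy needs, in the worst case, a number of functions that is linear in $k$ and exponential in $d$. Section~\ref{sec:np} gives a by-product: the nonparametric maximum likelihood estimator (MLE) over the ball has rate $k/n$, uniformly over all $k$-component truths.

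\section{Efficiency of the Bartlett identities}\label{sec:main}

We work throughout under the following condition.
\begin{itemize}
\item[(C1)] All mixing distributions, fitted or true, are supported on a closed ball $\Theta\subset\R^d$ of diameter $R>0$.
\end{itemize}
The problem is translation equivariant, and we centre $\Theta$ at $0$ unless stated otherwise. Write $G^*$ for the true mixing distribution, $f^*=f_{G^*}$, and $\E_*$ for expectation under $f^*$. In this section $G^*$ need not be finite.

Let $G$ have distinct atoms $\theta_1,\ldots,\theta_k$ with positive weights. Let $\langle\cdot,\cdot\rangle_G$ and $\norm{\cdot}_G$ refer to the real space $L^2(f_G)$. For a multi-index $\alpha$, let $H_\alpha$ be the Hermite polynomial defined by $\partial_\theta^\alpha\phi(x-\theta)=H_\alpha(x-\theta)\phi(x-\theta)$. Since $f_G$ is linear in the weights, the Bartlett identities up to order $r$ correspond to the estimating functions
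\begin{equation}\label{eq:g}
g_{j\alpha}(x;G)=\frac{H_\alpha(x-\theta_j)\phi(x-\theta_j)}{f_G(x)}-\mathbf 1\{\alpha=0\},
\qquad 1\le j\le k,\quad |\alpha|\le r.
\end{equation}
Up to scale and centring, these are Hermite polynomials weighted by the posterior probabilities of the E-step. Functions of this form appear in the information matrix test of \citet{AFS}. Higher Bartlett identities were used for specification testing by \citet{CDGS}.

We say that \emph{the identities up to order $r$ hold at $G$} if $\E_*g_{j\alpha}(X;G)=0$ for all $j$ and all $|\alpha|\le r$. Put
\[
V_r(G)=\Big\{\sum_{j=1}^k p_j(x)\phi(x-\theta_j)/f_G(x):\ p_j\text{ polynomials of degree at most }r\Big\}.
\]
This space contains the constants. Its dimension is $k\binom{r+d}{d}$, because exponentials with distinct frequencies are linearly independent over the polynomials. The functions \eqref{eq:g} span its mean-zero subspace $V_r^0(G)$, and their only linear relation is $\sum_jw_jg_{j0}=0$. Let $P_r$ be the orthogonal projection onto $V_r(G)$, and let
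\[
u=f^*/f_G-1 .
\]
Then $\norm u_G^2$ is the chi-square divergence of $f^*$ from $f_G$. By convexity it is at most $e^{R^2}-1$.

If $v$ has mean zero and variance one under $f_G$, then $\E_*v=\langle u,v\rangle_G$. The largest possible value of this mean is $\norm u_G$. The largest value within $V_r^0(G)$ is $\norm{P_ru}_G$. We therefore call $\norm{P_ru}_G^2/\norm u_G^2$ the \emph{efficiency} of the identities. They hold at $G$ exactly when $P_ru=0$.

Three lemmas prepare the main theorem. The first is the classical isometry of \citet{Bargmann}, applied at each atom. For $z\in\C^d$ write $z\cdot z=\sum z_i^2$, and extend $\phi$ analytically. For a function $v$ on $\R^d$, an entire function $F$ and $a\in\R^d$, define
\[
Tv(z)=\int v(x)\phi(x-z)\,dx,\qquad
\norm F_{[a]}^2=\sum_\alpha\frac{|\partial^\alpha F(a)|^2}{\alpha!}
=\pi^{-d}\int_{\C^d}|F(z)|^2e^{-|z-a|^2}\,dV(z),
\]
where $dV$ is Lebesgue measure. A function \emph{vanishes to order $m$} at a point if all its derivatives of order less than $m$ are zero there.

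\begin{lemma}\label{lem:iso}
The map $T$ is a bijection from $L^2(f_G)$ onto the entire functions that are real on $\R^d$ and have $\norm F_{[\theta_j]}<\infty$ for all $j$. Moreover,
\begin{equation}\label{eq:iso}
\norm v_G^2=\sum_jw_j\norm{Tv}_{[\theta_j]}^2,\qquad
\langle u,v\rangle_G=\int Tv\,d(G^*-G),
\end{equation}
and $v\perp V_r(G)$ if and only if $Tv$ vanishes to order $r+1$ at every atom of $G$.
\end{lemma}

\begin{proof}
We have $\partial^\alpha Tv(a)=\int v(x)H_\alpha(x-a)\phi(x-a)\,dx$. This gives the last assertion. Parseval's identity for Hermite polynomials gives the first formula in \eqref{eq:iso}. The second follows from Fubini's theorem, because $\int|v(x)|\phi(x-\theta)\,dx$ is bounded on $\Theta$.

Given $F$ as in the statement, the Hermite series at $\theta_j$ defines $v_j\in L^2(\phi(\cdot-\theta_j))$ with $Tv_j=F$. Uniqueness of Laplace transforms shows that the $v_j$ coincide almost everywhere. They thus define a single element of $L^2(f_G)$.
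\end{proof}

The tool we import from complex analysis is the theorem of \citet{OT} with its sharp constant \citep{Blocki,GZ,BL}. We need only the following case.

\medskip\noindent
{\sc Extension theorem}. {\it Let $\varphi$ be plurisubharmonic on a ball $\mathbb B\subset\C^N$ with centre $a$, and let $\varphi(a)>-\infty$. There is a holomorphic $h$ on $\mathbb B$ with $h(a)=1$ and $\int_{\mathbb B}|h|^2e^{-\varphi}\,dV\le\operatorname{vol}(\mathbb B)\,e^{-\varphi(a)}$.}
\medskip

It applies to $\varphi=\gamma\log|F|$ when $F$ is holomorphic and $\gamma>0$. A standard limit, given in the Appendix, turns it into a statement about Gaussian weights.

\begin{lemma}\label{lem:OT}
Let $F$ be entire on $\C^d$, $F(a)\ne0$ and $\gamma,\epsilon>0$. There is an entire $h$ with $h(a)=1$ and
\[
(\epsilon/\pi)^d\int|h|^2|F|^{-\gamma}e^{-\epsilon|z-a|^2}\,dV\le|F(a)|^{-\gamma}.
\]
\end{lemma}

The next lemma is the main step. From a function with zeros of high order at the atoms, it produces a \emph{nonnegative} function that vanishes at the atoms and dominates a root of the original. No constant depends on the number or position of the atoms. Forcing zeros by a non-integrable weight is an idea of \citet{Bombieri} and \citet{Skoda}. Identifying a mixing distribution by a nonnegative function that vanishes on its support is familiar from the method of moments \citep{Lindsay89}.

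\begin{lemma}\label{lem:major}
Let $F$ be entire with $|F(z)|\le e^{|z|^2/2}$. Suppose it vanishes to order $m>2d$ at $\theta_1,\ldots,\theta_k\in\R^d$. Put $\gamma=2d/m$ and $\sigma=1-\gamma$. Then there is an entire $\psi$, real on $\R^d$, such that
\begin{itemize}
\item[(a)] $\psi(\theta_j)=0$ for all $j$;
\item[(b)] $\psi(a)\ge|F(a)|^\gamma$ for all $a\in\R^d$;
\item[(c)] $\norm\psi_{[a]}^2\le(80/\sigma^5)^d\exp(2\gamma|a|^2/\sigma)$ for all $a\in\R^d$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $F\not\equiv0$. Let $\epsilon=\sigma/16$, and consider the Hilbert space of entire functions $h$ with finite squared norm
\[
(\epsilon/\pi)^d\int|h|^2|F|^{-\gamma}e^{-\epsilon|z|^2}\,dV .
\]
The weight is locally bounded below. Hence the space has a reproducing kernel $B(z,z')$, which is holomorphic in $z$ and antiholomorphic in $z'$. Put $b(a)=B(a,a)e^{-\epsilon|a|^2}$ for $a\in\C^d$. Multiplication by $\exp(-\epsilon z\cdot\bar a+\epsilon|a|^2/2)$ recentres the Gaussian weight at $a$. The extremal property of the kernel therefore reads
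\begin{equation}\label{eq:b}
b(a)=\sup\Big\{|h(a)|^2:\ h\text{ entire},\ (\epsilon/\pi)^d\int|h|^2|F|^{-\gamma}e^{-\epsilon|z-a|^2}\,dV\le1\Big\}.
\end{equation}

Near $\theta_j$ we have $|F|^{-\gamma}\ge c|z-\theta_j|^{-2d}$, which is not integrable in $\C^d$. Every $h$ in \eqref{eq:b} thus vanishes at $\theta_j$, and $b(\theta_j)=0$. Lemma~\ref{lem:OT} gives $b(a)\ge|F(a)|^\gamma$. The function
\[
\psi(z)=e^{-\epsilon z\cdot z}B(z,\bar z)
\]
is entire and equals $b$ on $\R^d$. This proves (a) and (b).

For (c), let $\kappa=(\sigma^{-1}+\epsilon)/2$. The sub-mean value inequality gives $|h(a)|\le(\kappa/\pi)^d\int|h|e^{-\kappa|z-a|^2}dV$. By the Cauchy--Schwarz inequality and \eqref{eq:b},
\[
b(a)\le\Big(\frac{\kappa^2}{\pi\epsilon}\Big)^d\int e^{\gamma|z|^2/2-|z-a|^2/\sigma}\,dV
=\Big\{\frac{\kappa^2}{\epsilon(\sigma^{-1}-\gamma/2)}\Big\}^d\exp\Big(\frac{\gamma|a|^2}{2-\gamma\sigma}\Big).
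\]
Now $\kappa\le17/(32\sigma)$, $\sigma^{-1}-\gamma/2\ge7/(8\sigma)$ and $2-\gamma\sigma\ge1+\gamma$. With $\beta=\gamma/(1+\gamma)$ we obtain $b(a)\le(5.2/\sigma^2)^de^{\beta|a|^2}$. Since $|B(z,\bar z)|^2\le B(z,z)B(\bar z,\bar z)$,
\[
|\psi(x+iy)|\le(5.2/\sigma^2)^d\exp\{\beta|x|^2+(\beta+2\epsilon)|y|^2\}.
\]
We have $1-2\beta=\sigma/(1+\gamma)\ge\sigma/2$ and $1-2\beta-4\epsilon\ge\sigma/4$. A Gaussian integral then yields, for real $a$,
\[
\norm\psi_{[a]}^2\le\frac{(5.2/\sigma^2)^{2d}}{\{(1-2\beta)(1-2\beta-4\epsilon)\}^{d/2}}
\exp\Big(\frac{2\beta|a|^2}{1-2\beta}\Big).
\]
Finally, $5.2^2\sqrt8<80$ and $2\beta/(1-2\beta)=2\gamma/\sigma$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume C1. Let $G$ have finitely many atoms and let $G^*$ be arbitrary. Suppose $m=r+1$ satisfies $m>2d$ and $m\ge R^2$, and put $\sigma=1-2d/m$. Then
\[
\norm{u-P_ru}_G\le\delta_r\norm u_G,\qquad
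\delta_r^2=\Big(\frac{80}{\sigma^5}\Big)^d\exp\Big(\frac{4dR^2}{m-2d}\Big)\Big(\frac{eR^2}{m}\Big)^{m-2d}.
\]
If $\delta_r<1$, the identities up to order $r$ hold at $G$ only when $G=G^*$. Furthermore:
\begin{itemize}
\item[(a)] if $r\ge12\max(d,R^2)$, then $\delta_r^2\le2^{-r}$;
\item[(b)] for each $\eta>0$ there is $c_\eta>0$ such that $\delta_r^2\le2^{-d}$ whenever $r\ge(2+\eta)d$ and $R^2\le c_\eta d$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose $u\ne P_ru$. Let $v=(u-P_ru)/\norm{u-P_ru}_G$ and $F=Tv$. By Lemma~\ref{lem:iso}, $F$ vanishes to order $m$ at each atom, and $\norm F_{[\theta_j]}\le1$ for at least one $j$. Move the origin to that atom, so that $|\theta|\le R$ on $\Theta$. The Cauchy--Schwarz inequality applied to the Taylor series gives
\[
|F(z)|^2\le\sum_{l\ge m}\frac{|z|^{2l}}{l!}.
\]
Hence $|F(z)|\le e^{|z|^2/2}$ everywhere. On $\Theta$ we have $|F|^2\le(R^2/m)^m\sum_lm^l/l!=(eR^2/m)^m$.

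Take $\psi$ from Lemma~\ref{lem:major}. Then $|F|\le A\psi$ on $\Theta$, where $A=(eR^2/m)^{(m-2d)/2}$. Both $F$ and $\psi$ integrate to zero under $G$. Using \eqref{eq:iso} twice, and the positivity of $G^*$ in between,
\[
\norm{u-P_ru}_G=\langle u,v\rangle_G=\int F\,dG^*\le A\int\psi\,dG^*
=A\langle u,T^{-1}\psi\rangle_G\le A\max_j\norm\psi_{[\theta_j]}\,\norm u_G .
\]
Lemma~\ref{lem:major}(c) gives the stated $\delta_r$. If $\delta_r<1$ and $P_ru=0$, then $u=0$, and $G=G^*$ by identifiability.

In case (a) we have $\sigma\ge5/6$ and $\max(d,R^2)\le m/12$. Therefore
\[
\log\delta_r^2\le5.3d+0.4d-\tfrac56m\log(12/e)\le-0.75m .
\]
In case (b) we have $\sigma\ge\sigma_0=\eta/(2+\eta)$ and $m-2d\ge\eta d$. If $R^2\le cd$ with $c<2/e$, then
\[
d^{-1}\log\delta_r^2\le\log(80/\sigma_0^5)+4c/\eta+\eta\log(ec/2).
\]
The right side is below $-\log2$ when $c$ is small.
\end{proof}

From here on, the condition $\delta_r<1$ includes the requirements $r\ge2d$ and $r+1\ge R^2$.

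\section{Test for the global maximum}\label{sec:test}

Earlier tests are of two kinds. \citet{deHaan} and \citet{Veall} estimate the maximum value from evaluations of the objective at random parameter values. \citet{GJ}, \citet{Biernacki}, \citet{BH}, \citet{LTH} and \citet{LC} examine the fit at the candidate, and rely on wrong candidates failing the chosen check. Theorem~\ref{thm:main} lets a test of the second kind do the job of the first: a statistic computed at the candidate estimates how far away the maximum value is.

Let $\cG_K$ be the set of distributions on $\Theta$ with at most $K$ atoms. We add one condition.
\begin{itemize}
\item[(C2)] $X_1,\ldots,X_n$ are iid from $f_{G^*}$ with $G^*\in\cG_K$, where $K$ is fixed.
\end{itemize}
This allows $K$ to exceed the true number of components. It puts no lower bound on weights or separations. For $G\in\cG_K$ define the likelihood gap and the EL ratio by
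\begin{align*}
\Gamma_n(G)&=\sup_{G'\in\cG_K}\ell_n(G')-\ell_n(G),\\
W_n(G)&=-\sup\Big\{\sum_i\log(np_i):\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_ig_{j\alpha}(X_i;G)=0\text{ for all }j,\ |\alpha|\le r\Big\}.
\end{align*}
By the usual Lagrange duality \citep{Owen}, with the value $+\infty$ allowed,
\begin{equation}\label{eq:dual}
W_n(G)=\sup\Big\{\sum_i\log\{1+v(X_i)\}:\ v\in V_r^0(G),\ \min_iv(X_i)>-1\Big\}.
\end{equation}
Thus $W_n(G)$ is the value of a concave maximization, while $\Gamma_n(G)$ requires a global search.

Let $\cN$ be the class of functions
\[
v(x)=\sum_{j=1}^{2K}p_j(x)\phi(x-a_j)/f_G(x),\qquad a_j\in\Theta,\quad\deg p_j\le r,\quad G\in\cG_K,\quad\norm v_G=1.
\]
Write $\chi(G)=\norm u_G$ and $\chi_r(G)=\norm{P_ru}_G$. In this section, constants may depend on $K,r,d,R$ and on the exponent $\omega$ below, but not on $G$ or $G^*$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:env}
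Under C1, $|\partial^\beta v(x)|\le Ce^{C|x|}$ for all $v\in\cN$ and $|\beta|\le d$. Under C1--C2 there are random variables $Z_n$ with $\E_*Z_n^2\le C$ such that
\[
\Big|\sum_{i=1}^n\{v^l(X_i)-\E_*v^l\}\Big|\le\sqrt n\,Z_n\qquad\text{for all }v\in\cN\text{ and }l=1,2.
\]
\end{lemma}

\begin{lemma}\label{lem:quad}
Assume C1--C2 and $\delta_r<1$. Fix $0<\omega<1$ and let $c_n=n^{-(1-\omega)/4}$. There are constants $\epsilon_n\to0$ such that, with probability at least $1-\epsilon_n$, the following hold for all $G\in\cG_K$.
\begin{itemize}
\item[(a)] If $\chi(G)>c_n$, then $\Gamma_n(G)\ge n^\omega$ and $W_n(G)\ge n^\omega$.
\item[(b)] If $\chi(G)\le c_n$, then
\begin{align*}
\big|\sqrt{2\Gamma_n(G)}-\sqrt n\,\chi(G)\big|&\le\epsilon_n\sqrt n\,\chi(G)+CZ_n,\\
\big|\sqrt{2W_n(G)}-\sqrt n\,\chi_r(G)\big|&\le\epsilon_n\sqrt n\,\chi_r(G)+CZ_n.
\end{align*}
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:gap}
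Assume C1--C2 and $\delta_r<1$, and fix $0<\omega<1$. There are constants $\epsilon_n\to0$ such that, with probability at least $1-\epsilon_n$, every $G\in\cG_K$ satisfies either $\min\{W_n(G),\Gamma_n(G)\}\ge n^\omega$ or
\[
\Big(\sqrt{1-\delta_r^2}-\epsilon_n\Big)\sqrt{\Gamma_n(G)}-CZ_n\ \le\ \sqrt{W_n(G)}\ \le\ (1+\epsilon_n)\sqrt{\Gamma_n(G)}+CZ_n .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives $(1-\delta_r^2)^{1/2}\chi(G)\le\chi_r(G)\le\chi(G)$. Insert this in Lemma~\ref{lem:quad} and enlarge $\epsilon_n$ and $C$.
\end{proof}

The theorem holds for all $G$ simultaneously. It therefore covers the output of any algorithm with values in $\cG_K$, whether or not that algorithm has converged.

\begin{corollary}\label{cor:test}
Assume C1--C2 with $G^*$ fixed, and let $\delta_r<1$.
\begin{itemize}
\item[(a)] For any estimators $\tilde G_n\in\cG_K$, the statements $W_n(\tilde G_n)=O_p(1)$, $\Gamma_n(\tilde G_n)=O_p(1)$ and $\chi(\tilde G_n)=O_p(n^{-1/2})$ are equivalent. They hold for any $\tilde G_n$ with $W_n(\tilde G_n)\le\inf_{\cG_K}W_n+1$. In particular, the global maximum EL estimator is consistent in probability.
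\item[(b)] Suppose $G^*$ has exactly $K$ atoms, all interior to $\Theta$. Then the global maximizer $\hat G_n$ of $\ell_n$ over $\cG_K$ is unique with probability tending to one, and
\[
2W_n(\hat G_n)\to\chi^2_\nu\ \text{ in distribution},\qquad\nu=K\Big\{\binom{r+d}{d}-d-1\Big\}.
\]
For each $0<\omega<1$, with probability tending to one, every other stationary point or local maximum $G$ of $\ell_n$ has $W_n(G)\ge n^\omega$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:quad} and Theorem~\ref{thm:main}. The lemma also gives $W_n(G^*)=O_p(1)$. Since $\cG_K$ is weakly compact and identifiable, $\chi(G)\to0$ forces $G\to G^*$.

For (b), parametrize a neighbourhood of $G^*$ by the vector $\vartheta$ of its $q=K(d+1)-1$ free weights and means. The scores $S(x;\vartheta)$ are linearly independent, so the Fisher information is positive definite. By the uniform law of large numbers, $\ell_n$ is strictly concave on a fixed ball around $\vartheta^*$ with probability tending to one. For large $n$, this ball represents every $G$ with $\chi(G)\le c_n$. By Lemma~\ref{lem:quad}(a) it contains every global maximizer. It contains at most one stationary point. All other stationary points and local maxima have $\chi(G)>c_n$, and Lemma~\ref{lem:quad}(a) applies to them.

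It remains to find the limit law. Let $e(x;\vartheta)$ be an orthonormal basis of $V_r^0(G_\vartheta)$ obtained by the Gram--Schmidt process, taking the scores first. It is smooth in $\vartheta$ and has $q+\nu$ entries. Put $\bar e=n^{-1/2}\sum_ie(X_i;\hat\vartheta)$. The first $q$ entries of $\bar e$ vanish.

Differentiating $\E_\vartheta e=0$ gives $\E_\vartheta(\partial e/\partial\vartheta)=-\E_\vartheta(eS^\top)$, whose last $\nu$ rows are zero. Also $\hat\vartheta-\vartheta^*=O_p(n^{-1/2})$. Hence the last $\nu$ entries of $\bar e$ differ by $o_p(1)$ from their values at $\vartheta^*$, and converge to $N(0,I_\nu)$. The sample second moment matrix of $e(X_i;\hat\vartheta)$ tends to the identity, and $\max_i|e(X_i;\hat\vartheta)|=o_p(n^{1/2})$. The usual quadratic expansion of \eqref{eq:dual} now gives $2W_n(\hat G_n)=|\bar e|^2+o_p(1)$.
\end{proof}

The procedure of \citet{LC} thus takes the following form for mixtures.

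\medskip\noindent
{\sc Bartlett test for the global maximum}. {\it Choose $r$ with $\delta_r<1$. Given a local maximum $\tilde G$ of $\ell_n$, compute $W_n(\tilde G)$ from the functions \eqref{eq:g}. Declare $\tilde G$ non-global if $2W_n(\tilde G)$ exceeds the upper $\alpha$ quantile of $\chi^2_\nu$.}

\medskip\noindent
{\sc Remark}. In the setting of Corollary~\ref{cor:test}(b), the global maximum is rejected with limiting probability $\alpha$. The probability that any other local maximum is accepted tends to zero. If $K$ exceeds the true number of components, we do not claim the chi-square calibration. Theorem~\ref{thm:gap} and Corollary~\ref{cor:test}(a) remain valid in that case.

\section{Limits of the recipe}\label{sec:limits}

Could a much lower order do as well? The term $R^2$ is easily seen to be needed for efficiency. If $G$ and $G^*$ are point masses at distance $R$, the efficiency equals
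\[
(e^{R^2}-1)^{-1}\sum_{l=1}^rR^{2l}/l!.
\]
For fixed $\eta>0$, this tends to zero as $R\to\infty$ with $r\le(1-\eta)R^2$. We next show that too low an order can fail completely.

\subsection{The order of the identities}

Call a nonzero $v\in V_r(G)$ a \emph{certificate of order $r$} on a set containing the atoms if $Tv\ge0$ on that set and $Tv(\theta_j)=0$ for all $j$. Call $G$ a \emph{false maximum} if $G\ne G^*$ and $\E_*\log f_{G'}\le\E_*\log f_G$ for every $G'$ supported in some neighbourhood of the atoms of $G$. Take any $K$ with $G,G^*\in\cG_K$, and represent $G$ with positive weights, repeating means if necessary. A false maximum is then a non-global local maximum of the correctly specified $K$-component population likelihood.

\begin{lemma}\label{lem:cert}
Suppose $G$ has no certificate of order $r$ on $\Theta$. Then the identities up to order $r$ hold at $G$ for some finite $G^*\ne G$. If $r\ge2$ is even, there is also a finite $G^*$ for which $G$ is a false maximum and the identities up to order $r-1$ hold at $G$.
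\end{lemma}

\begin{proof}
As $G^*$ ranges over finite distributions on $\Theta$, the functionals $v\mapsto\E_*v$ on $V_r^0(G)$ form a convex set containing $0$. If $0$ were not interior, some nonzero $v\in V_r^0(G)$ would have $Tv\ge0$ on $\Theta$. Since $\int Tv\,dG=0$, it would be a certificate. Hence every sufficiently small functional is attained.

Let $\theta_0\in\Theta$ not be an atom of $G$. For small $t>0$, choose a finite $G'$ attaining $v\mapsto-t\,Tv(\theta_0)$. Then $G^*=(G'+t\delta_{\theta_0})/(1+t)$ proves the first claim.

For the second, consider the gradient function $D(\theta)=\E_*\{\phi(X-\theta)/f_G(X)\}-1$ of \citet{Lindsay83}. It satisfies $\partial^\alpha D(\theta_j)=\E_*g_{j\alpha}$. The only relation among the $g_{j\alpha}$ involves $\alpha=0$. So, for small $t>0$, we can choose $G^*$ with
\[
D(\theta_j+h)=-t|h|^r+O(|h|^{r+1})\qquad\text{for all }j.
\]
The identities up to order $r-1$ hold, and $G^*\ne G$ because $D\not\equiv0$. If $G'$ is supported close to the atoms, Jensen's inequality gives $\E_*\log(f_{G'}/f_G)\le\log(1+\int D\,dG')\le0$.
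\end{proof}

We say that $s\ge d$ hyperplanes in $\R^d$ are in \emph{general position} if any $d$ of them meet in a single point, called a vertex, and no $d+1$ of them meet. Vertex sets of this kind occur as nodes of Gaussian cubature \citep{BSX}. We need only an elementary property.

\begin{lemma}\label{lem:star}
Take $s\ge d$ hyperplanes in general position, and an open set containing their vertices. A polynomial of degree at most $2(s-d)+1$ that is nonnegative on this set and zero at the vertices is identically zero.
\end{lemma}

\begin{proof}
For $d=1$ the polynomial has $s$ double zeros. For $d>1$, each hyperplane is cut by the other $s-1$ in general position. By induction the polynomial vanishes on it. Being nonnegative near a vertex, the polynomial is divisible by the square of the equation of that hyperplane. It is thus divisible by a polynomial of degree $2s$, and must be zero.
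\end{proof}

\begin{lemma}\label{lem:shrink}
Let $A\subset\R^d$ be finite. Suppose no nonzero nonnegative polynomial of degree at most $\tau$ vanishes on $A$. Let $\Psi_l\ge0$ converge to $\Psi$ in $C^{\tau+1}$ on a ball around $0$, and let $\Psi_l$ vanish on $t_lA$, where $t_l\downarrow0$. Then $\Psi$ vanishes to order $\tau+1$ at $0$.
\end{lemma}

\begin{proof}
Taylor's theorem gives $\Psi_l(t_ly)=p_l(y)+O(t_l^{\tau+1})$ locally uniformly, with $\deg p_l\le\tau$. If the conclusion fails, the coefficient norm of $p_l$ is at least $ct_l^\tau$. Dividing by this norm and passing to a subsequence produces a nonzero nonnegative polynomial of degree at most $\tau$ that vanishes on $A$.
\end{proof}

We also use the following fact, where $\Delta$ is the Laplacian:
\begin{equation}\label{eq:piz}
\text{if $\psi$ is entire, $\psi\ge0$ near $0$ in $\R^d$, and $\Delta^j\psi(0)=0$ for all $j\ge0$, then $\psi\equiv0$.}
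\end{equation}
Indeed, by Pizzetti's formula the mean of $\psi$ over the sphere of radius $\rho$ has the form $\sum_jc_j\rho^{2j}\Delta^j\psi(0)$, and so is zero.

\begin{theorem}\label{thm:lower}
Assume C1 and $d\ge2$. In each statement below, $G$ and $G^*$ are finite.
\begin{itemize}
\item[(a)] For every $R>0$, there are $G\ne G^*$ such that the identities up to order $d-1$ hold at $G$. If $d\ge4$, there is also a pair such that $G$ is a false maximum at which the identities up to order $d-3$ hold.
\item[(b)] For every $r$ and all $R\ge R_0(d,r)$, there is a pair such that $G$ is a false maximum at which the identities up to order $r$ hold.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:cert}, it suffices to find $G$ with no certificate of order $d-1$ on $\Theta$. For the second claim, apply that lemma with the largest even order not exceeding $d-1$.

Take $2d$ hyperplanes in general position, written as graphs $t=\lambda_i(y_1,\ldots,y_{d-1})$ of affine functions. After an affine change we may assume that the first $d-1$ coordinates of every vertex lie in $(0,1)$. For small $\eta>0$ put
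\[
l_i(y)=y_1+\cdots+y_d-d-\eta\lambda_i(y_1,\ldots,y_{d-1}).
\]
The hyperplanes $l_i=0$ are in general position, and their vertices lie in the open positive orthant. Define
\[
A_\eta=\{a\in\R^d:(a_1^2,\ldots,a_d^2)\text{ is a vertex}\},\qquad
Q_\eta(\theta)=\prod_{i=1}^{2d}l_i(\theta_1^2,\ldots,\theta_d^2).
\]
The polynomial $Q_\eta$ has degree $4d$ and vanishes to order $d$ on $A_\eta$. Its leading form $\bar Q_\eta$ tends to $|\theta|^{4d}$ as $\eta\to0$.

No nonzero nonnegative polynomial of degree at most $4d$ vanishes on $A_\eta$. To see this, average such a polynomial over the sign changes of the coordinates. The result is a polynomial of degree at most $2d$ in $(\theta_1^2,\ldots,\theta_d^2)$, which is zero by Lemma~\ref{lem:star}.

Suppose that, for all small $\eta$ and $\epsilon$, the uniform distribution on $\epsilon A_\eta$ has a certificate $v_{\eta,\epsilon}$ of order $d-1$ and norm one. These functions obey the derivative bounds of Lemma~\ref{lem:env} with $K=2^d\binom{2d}{d}$. Fix $\eta$. By the Arzel\`a--Ascoli theorem, they converge locally uniformly to some $v_\eta$ along a sequence $\epsilon\to0$. Dominated convergence gives $\int v_\eta^2\phi=1$, and $Tv_{\eta,\epsilon}\to\psi_\eta=Tv_\eta$ locally uniformly on $\C^d$. Thus $\psi_\eta\ge0$ on $\Theta$. By Lemma~\ref{lem:shrink}, $\psi_\eta$ vanishes to order $4d+1$ at $0$.

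For any real polynomial $p$, the polynomial $F_\epsilon(\theta)=p(\theta)\epsilon^{4d}Q_\eta(\theta/\epsilon)$ vanishes to order $d$ on $\epsilon A_\eta$. By Lemma~\ref{lem:iso}, $T^{-1}F_\epsilon$ is orthogonal to $v_{\eta,\epsilon}$. That is,
\[
\sum_{a\in A_\eta}\sum_\alpha\partial^\alpha F_\epsilon(\epsilon a)\,\partial^\alpha Tv_{\eta,\epsilon}(\epsilon a)/\alpha!=0 .
\]
The sum is finite, and $F_\epsilon\to p\bar Q_\eta$. Its limit shows that $p(\partial)\bar Q_\eta(\partial)\psi_\eta(0)=0$. Since $p$ is arbitrary, $\bar Q_\eta(\partial)\psi_\eta\equiv0$.

Now let $\eta\to0$ and use the same compactness argument. We obtain a nonzero entire $\psi$ that is nonnegative on $\Theta$, vanishes to order $4d+1$ at $0$, and satisfies $\Delta^{2d}\psi\equiv0$. Then $\Delta^j\psi(0)=0$ for all $j$, contradicting \eqref{eq:piz}.

(b) We show that for each $r$ some $G$ has no certificate of order $r$ on $\R^d$. The sets of unit-norm certificates on larger and larger balls are compact and nested. Such a $G$ therefore has no certificate on a large enough ball. Lemma~\ref{lem:cert}, used with an even order larger than the given one, then proves (b).

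Choose a set $A_0$ of $\binom{2r+d}{d}$ distinct points on the unit sphere. This is where $d\ge2$ is used. Perturb it to sets $A_\eta\to A_0$ of the same size on which no nonzero polynomial of degree at most $2r$ vanishes. Generic perturbations have this property. Let $G_{\eta,\epsilon}$ put mass proportional to $e^{\epsilon^2|a|^2/2}$ at $\epsilon a$, for $a\in A_\eta$. The members of $V_r(G_{\eta,\epsilon})$ are the functions $v(x)=(N/M)(\epsilon x)$, where
\[
M(y)=\sum_{a\in A_\eta}e^{a\cdot y},\qquad N(y)=\sum_{a\in A_\eta}p_a(y)e^{a\cdot y},\qquad\deg p_a\le r.
\]

Suppose each $G_{\eta,\epsilon}$ has a certificate $v$ on $\R^d$. Normalize its numerator $N_{\eta,\epsilon}$ so that the coefficients of the $p_a$ form a unit vector. Fix $\eta$, and let this vector converge along a sequence $\epsilon\to0$, with limiting numerator $N_\eta$. For $Z\sim N(0,I_d)$, put
\[
\Psi_\epsilon(y)=Tv(y/\epsilon)=\E\{(N_{\eta,\epsilon}/M)(y+\epsilon Z)\}.
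\]
Each derivative of $e^{a\cdot y}/M(y)$ is bounded. Hence $\Psi_\epsilon\to N_\eta/M$ locally uniformly, together with all derivatives. Also $\Psi_\epsilon\ge0$, and $\Psi_\epsilon$ vanishes on $\epsilon^2A_\eta$. By Lemma~\ref{lem:shrink}, $N_\eta$ is nonnegative and vanishes to order $2r+1$ at $0$.

Letting $\eta\to0$ along a subsequence gives a function $N=\sum_{a\in A_0}p_a(y)e^{a\cdot y}$ with the same two properties. It is nonzero, because its coefficient vector has length one. For $|a|=1$,
\[
(\Delta-1)(pe^{a\cdot y})=(\Delta p+2a\cdot\nabla p)e^{a\cdot y},
\]
which lowers the degree of $p$. Therefore $(\Delta-1)^{r+1}N=0$. The sequence $\Delta^jN(0)$ obeys a monic linear recurrence of order $r+1$, and its first $r+1$ terms vanish. So all its terms vanish, contradicting \eqref{eq:piz}.
\end{proof}

In particular, the information equality used by \citet{GJ} can hold at a false maximum. This happens for every $R$ when $d\ge5$, and for large $R$ already in the plane. By \citet{BB} it cannot happen on the line. Our construction does not require $G$ to have as many distinct atoms as $G^*$, and we do not know whether examples with that extra property exist.

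\subsection{The number of estimating functions}

When $R^2\le d$, Theorem~\ref{thm:main}(a) with $r=12d$ uses at most $k\binom{13d}{d}\le36^dk$ estimating functions. If identification is the only aim, far fewer suffice. One can combine the weight scores with the single polynomial $v$ for which $Tv(\theta)=\prod_j|\theta-\theta_j|^2$, in the manner of \citet{Lindsay89}. If efficiency must stay bounded away from zero, however, no choice of functions avoids the exponential factor.

\begin{theorem}\label{thm:number}
Assume C1. Let $s\ge d$, $k=\binom sd$ and $\zeta>0$. There is a $G$ with $k$ atoms that has the following property. For every subspace $U\subset L^2(f_G)$ with
\[
\dim U<\binom{2s-d+1}{d}-1,
\]
some finite $G^*\ne G$ satisfies $\norm{P_Uu}_G\le\zeta\norm u_G$, where $P_U$ is the projection onto $U$. As $s\to\infty$, the bound on the dimension is $\{2^d+o(1)\}k$.
\end{theorem}

\begin{proof}
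Let $G_1$ be uniform on the vertices of $s$ hyperplanes in general position, and put $\tau=2(s-d)+1$. Fix a closed ball with these vertices in its interior. By Lemma~\ref{lem:star} and the separation argument of Lemma~\ref{lem:cert}, the moments of $G_1$ of degrees $1$ to $\tau$ are interior to the moment space of that ball. Hence there is $t>0$ with the following property. For each unit vector $c=(c_\alpha)_{1\le|\alpha|\le\tau}$ and each $0<\epsilon\le1$, some finite $G_1^*$ on the ball satisfies
\[
\int a^\alpha\,d(G_1^*-G_1)(a)=t\epsilon^{\tau-|\alpha|}c_\alpha,\qquad1\le|\alpha|\le\tau .
\]
Let $G$ and $G^*$ be the images of $G_1$ and $G_1^*$ under $a\mapsto\epsilon a$. For small $\epsilon$ they are supported on $\Theta$, and Taylor's theorem gives
\[
u=t\epsilon^\tau(h_c+\rho)\,\phi/f_G,\qquad h_c=\sum_\alpha c_\alpha H_\alpha/\alpha!,\qquad|\rho(x)|\le C\epsilon e^{|x|}.
\]
Uniformly in $c$, the norm $\norm{h_c\phi/f_G}_G$ is bounded below and $\norm{\rho\phi/f_G}_G=O(\epsilon)$. The vector $c$ has $\binom{\tau+d}{d}-1>\dim U$ entries, so we can choose it to make $h_c\phi/f_G$ orthogonal to $U$. Then $\norm{P_Uu}_G\le C\epsilon\norm u_G$, with $C$ independent of $U$.
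\end{proof}

\section{Application to the nonparametric MLE}\label{sec:np}

Theorem~\ref{thm:main} can also be read with the truth as the finite mixture. It then says that every normalized deviation from a $k$-component truth lies close to one linear space of dimension $O(k)$. For such a truth, \citet{SG} bound the squared Hellinger error of the nonparametric MLE by $k/n$ times a power of $\log n$. \citet{ZV} obtain the parametric rate on a bounded set for a fixed finite truth. The following bound has no logarithm, is linear in $k$, and is uniform in the weights and means.

\begin{corollary}
Assume C1, and let the data be iid from $f_{G^*}$, where $G^*$ has $k$ atoms. Let $\hat G$ be any estimator supported on $\Theta$ with $\ell_n(\hat G)\ge\ell_n(G^*)$. Then, for all $n$, $k$ and $t>0$,
\[
P\Big\{\int\frac{(f_{\hat G}-f^*)^2}{f^*}>\frac{t^2k}{n}\Big\}\le\frac{C(d,R)}{t}.
\]
\end{corollary}

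\begin{proof}
Here constants depend only on $d$ and $R$. Put $\tilde u_G=f_G/f^*-1$. Norms are taken in $L^2(f^*)$, and $P_r$ projects onto $V_r(G^*)$. With $r_0=\lceil12\max(d,R^2)\rceil$, write
\[
\tilde u_G=P_{r_0}\tilde u_G+\sum_{r\ge r_0}(P_{r+1}-P_r)\tilde u_G .
\]
By Theorem~\ref{thm:main}, the $r$th summand has norm at most $2^{-r/2}\norm{\tilde u_G}$.

Let $\xi_i$ be independent random signs. Over the unit ball of a space of dimension $D$, the expected supremum of $|\sum_i\xi_iv(X_i)|$ is at most $\sqrt{nD}$. Sum this bound over the series, using $\dim V_r(G^*)=k\binom{r+d}{d}$ and a countable dense set of $G$. We obtain
\[
\E\sup_{\norm{\tilde u_G}\le\rho}\Big|\sum_i\xi_i\tilde u_G(X_i)\Big|\le C\rho\sqrt{nk}.
\]
The function $m_G=\log(1+\tilde u_G/2)$ is a 1-Lipschitz function of $\tilde u_G\ge-1$ that vanishes at zero. By symmetrization and contraction \citep{LT}, the same bound, with a larger $C$, holds for $\sum_i\{m_G(X_i)-\E_*m_G\}$.

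For normal mixtures on a bounded set, the chi-square divergence is at most $C(d,R)$ times the squared Hellinger distance \citep[Appendix E]{JPW}. Consequently
\[
\E_*m_G\le-c\int\big(\sqrt{f_G}-\sqrt{f^*}\big)^2\le-c'\norm{\tilde u_G}^2 .
\]
Concavity of the logarithm gives $\sum_im_{\hat G}(X_i)\ge0$. By Markov's inequality, the probability that $\rho<\norm{\tilde u_{\hat G}}\le2\rho$ is at most $C\sqrt{k/n}/\rho$. Sum over $\rho=2^jt\sqrt{k/n}$, $j\ge0$.
\end{proof}

\section{Conclusion and discussion}

For normal location mixtures with bounded means, the remedy of \citet{LC} can be carried out with Bartlett identities whose order does not depend on the number of components. Under correct specification, the resulting EL ratio identifies the fits that are within $O_p(1)$ of the global maximum. In the regular case it singles out the global maximum itself.

The smallest order with uniform efficiency at least one half is of size $d+R^2$. For fixed $R$ and growing $d$, it lies between $d$ and $\{2+o(1)\}d$. We have not determined the exact constant. For identification alone, Theorem~\ref{thm:lower}(b) shows that the order must grow with $R$ when $d\ge2$, but we do not know how fast.

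The guaranteed order leads to many estimating functions, and the remainder terms in Section~\ref{sec:test} depend on $K$. We have run no numerical experiments and make no claim about the chi-square approximation in small samples. Mixtures with unknown covariances are not covered.

\appendix
\section*{Appendix}

This appendix proves Lemmas~\ref{lem:OT}, \ref{lem:env} and \ref{lem:quad}.

\medskip\noindent{\bf Proof of Lemma~\ref{lem:OT}.}
Apply the extension theorem to $\varphi(z,z')=\gamma\log|F(z)|$ on the ball in $\C^d\times\C^N$ with centre $(a,0)$ and squared radius $N/\epsilon$. Let $h_N(z)$ be the restriction of the resulting function to $z'=0$. A ball of radius $\rho$ in $\C^N$ has volume $\pi^N\rho^{2N}/N!$. The sub-mean value inequality in $z'$ therefore gives
\[
\int|h_N|^2|F|^{-\gamma}\Big(1-\frac{\epsilon|z-a|^2}{N}\Big)_+^N\,dV
\le\Big(\frac{\pi N}{\epsilon}\Big)^d\frac{N!}{(N+d)!}\,|F(a)|^{-\gamma}
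\le\Big(\frac\pi\epsilon\Big)^d|F(a)|^{-\gamma}.
\]
The $h_N$ are thus locally bounded in $L^2$, and $h_N(a)=1$. By Montel's theorem a subsequence converges to an entire function. Fatou's lemma gives the required bound. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:env}.}
Write $v=N/M$ with $M=f_G/\phi$. Then
\[
e^{-R|x|-R^2/2}\le M(x)\le e^{R|x|},\qquad|\partial^\beta M|\le R^{|\beta|}M.
\]
Since $\int N^2\phi/M=1$, the norm of $N$ in $L^2([0,1]^d)$ is bounded. In each coordinate, $N$ solves $\prod_j(\partial_i-a_{ji})^{r+1}N=0$. This is a monic linear differential equation of order $2K(r+1)$ with bounded constant coefficients.

Every solution $y$ of such an equation satisfies $|y(t)|\le Ce^{C|t|}\norm y_{L^2[0,1]}$ for $t\in\C$. Indeed, if its vector of initial values has length one, then $|y(t)|\le e^{C|t|}$ by the companion matrix. Moreover $\norm y_{L^2[0,1]}$ is bounded below, by compactness of the sets of coefficients and initial vectors. Applying this in one coordinate after another gives $|N(z)|\le Ce^{C|z|}$ on $\C^d$. Cauchy's estimates and the bounds on $M$ prove the first claim.

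Let $h(x)=\exp\{-C'(1+|x|^2)^{1/2}\}$ with $C'$ large. The functions $hv$ and $hv^2$, for $v\in\cN$, are bounded in the Sobolev space $H^d(\R^d)$. In that space, evaluation at $x$ is the inner product with an element $e_x$ whose norm does not depend on $x$. The vectors $Y_i=e_{X_i}/h(X_i)$ are iid, with second moments bounded uniformly in $G^*$. We may therefore take $Z_n=Cn^{-1/2}\norm{\sum_i(Y_i-\E_*Y_i)}_{H^d}$. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:quad}.}
All estimates below are uniform in $G$ and $G^*$. We work on the event that $Z_n\le\log n$ and $\max_i|X_i|\le R+2\sqrt{d\log n}$, whose probability tends to one. On it, $|v(X_i)|\le B_n$ for all $v\in\cN$ and all $i$, where $B_n=n^{o(1)}$ is deterministic. Put $z=Z_n/\sqrt n$. Then $z=o(c_n)$, $c_nB_n\to0$ and $nc_n^2/n^\omega\to\infty$.

For $v\in\cN$ and $t\ge0$, let $L(t,v)=\sum_i\log\{1+tv(X_i)\}$ whenever this is defined. We use $\log(1+y)\le y-y^2/\{2(1+|y|)\}$ for $y>-1$, and $\log(1+y)\ge y-y^2/2-|y|^3$ for $|y|\le1/2$. With Lemma~\ref{lem:env}, they give
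\begin{align}
L(t,v)&\le nt(\E_*v+z)-\frac{nt^2(\E_*v^2-z)}{2(1+tB_n)},\label{eq:U}\\
L(t,v)&\ge nt(\E_*v-z)-\tfrac12nt^2(\E_*v^2+z)(1+2tB_n)\qquad\text{if }tB_n\le\tfrac12.\label{eq:L}
\end{align}

\emph{The two divergences.} Let $G\ne G^*$. Put $\chi=\chi(G)$, $\tilde u=f_G/f^*-1$ and $\tilde\chi=\norm{\tilde u}_{G^*}$. Both $u/\chi$ and $\tilde v=\tilde u/\tilde\chi$ belong to $\cN$. By Lemma~\ref{lem:env},
\[
\tilde\chi^2=\int u^2(1+\tilde u)f_G=\chi^2\{1+O(\tilde\chi)\}.
\]
The same holds with $\chi$ and $\tilde\chi$ exchanged. Both are bounded. Hence their ratio is bounded above and below, and tends to one as $\chi\to0$.

\emph{The likelihood gap.} Let $\Lambda(G)=\ell_n(G^*)-\ell_n(G)=-L(\tilde\chi,\tilde v)$. Note that $\E_*\tilde v=0$ and $\E_*\tilde v^2=1$. If $\chi>c_n$, then $\tilde\chi\ge cc_n$. Because $t/(1+tB_n)$ increases with $t$, \eqref{eq:U} gives
\[
\Gamma_n(G)\ge\Lambda(G)\ge c'nc_n^2\ge n^\omega
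\]
for large $n$. If $\chi\le c_n$, then \eqref{eq:U} and \eqref{eq:L} give
\[
|\Lambda(G)-n\chi^2/2|\le o(1)\,n\chi^2+2\sqrt n\,\chi Z_n,
\]
which is also true for $G=G^*$. Together the two cases imply $0\le\Gamma_n(G^*)=\sup_G\{-\Lambda(G)\}\le CZ_n^2$. Since $\Gamma_n(G)=\Gamma_n(G^*)+\Lambda(G)$, taking square roots proves the first inequality in (b).

\emph{The EL ratio.} Let $v\in V_r^0(G)$ have norm one, and write $\chi_r=\chi_r(G)$. Then $v\in\cN$ and
\[
\E_*v=\langle u,v\rangle_G\le\chi_r,\qquad\E_*v^2=1+\langle u,v^2\rangle_G=1+O(\chi).
\]
When $\chi_r>0$, the first bound is attained at $v_0=P_ru/\chi_r$, which lies in $V_r^0(G)$.

If $\chi>c_n$, Theorem~\ref{thm:main} gives $\chi_r\ge(1-\delta_r^2)^{1/2}c_n$. Use \eqref{eq:L} with $v=v_0$ and $t=cc_n$ for a small constant $c$. By \eqref{eq:dual}, $W_n(G)\ge c'nc_n^2\ge n^\omega$ for large $n$. This finishes (a).

Suppose $\chi\le c_n$, and put $a=\chi_r+z$. For $t\ge4a$, the right side of \eqref{eq:U} is nonpositive. For $t\le4a$ we have $tB_n=o(1)$, and it is at most $\{1+o(1)\}na^2/2$. For a lower bound, use \eqref{eq:L} with $v=v_0$ and $t=\chi_r$, or $W_n\ge0$ if $\chi_r=0$. Thus
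\[
\{1-o(1)\}n\chi_r^2-2\sqrt n\,\chi_rZ_n\le2W_n(G)\le\{1+o(1)\}(\sqrt n\,\chi_r+Z_n)^2 .
\]
Taking square roots gives the second inequality in (b). \qed

\end{document}
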